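\documentclass[oribibl]{llncs}
\usepackage{amssymb,amsmath,latexsym}

\newcommand{\boxtheorem}{\hfill $\Box$}
\newcommand{\sm}{\smallsetminus}
\newcommand{\IC}{\mathit{IC}}
\newcommand{\nn}{\mathit{null}}
\newcommand{\adom}{\mathit{adom}}
\newcommand{\CQA}{\mathit{CQA}}
\newcommand{\Emp}{\mathit{Emp}}

\title{A Short Proof of the Complexity of Consistent Query Answering with Null Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}\noindent
An inconsistent database can be repaired by deleting tuples and by
inserting tuples that may contain null values. Bravo and Bertossi's
main theorem about these repairs says that, for safe first-order
queries and non-conflicting integrity constraints, consistent query
answering is decidable and $\Pi_2^p$-complete in data complexity. We
give a short, self-contained proof, valid for every polynomial-time
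query semantics that is classical in the absence of nulls. The upper
bound comes from one substitution. The lower bound uses two universal
constraints and a database that holds only the literals and clauses of
a formula. One correction to the original definition of repair is
needed: a change common to two instances must not count against either
of them. We show that without it the problem is undecidable.
\end{abstract}

\section{Introduction}

A database that violates its integrity constraints (ICs) may still
give reliable answers to many queries. In \cite{ABC99} an answer is
called \emph{consistent} when it holds in all \emph{repairs}, the
instances that satisfy the ICs and are as close as possible to the
given one. If referential ICs may be repaired by inserting arbitrary
values, consistent query answering (CQA) is undecidable \cite{cali}.

In \cite{BB06} Bravo and Bertossi proposed to insert SQL-style nulls
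instead. Their main result, Theorems~2 and~3 there, is that CQA then
becomes decidable and $\Pi_2^p$-complete, even for cyclic referential
ICs, provided that no \emph{NOT NULL}-constraint falls on an
existentially quantified attribute. The upper bound rests on a bound
for the active domain of a repair. The lower bound is derived from a
theorem of \cite{CM05}.\footnote{We refer throughout to the arXiv
version of \cite{BB06}, and compare with the proof outlines given
there. It defers full proofs to a separate manuscript.} The semantics
is developed further in \cite{thesis}, and in \cite{BB17}, where
repairs are also restricted by means of a chase.

In \cite{CM05} a quantified Boolean formula is encoded with a
functional and an inclusion dependency, using tuples that link the
clauses to one another, further tuples for the universal variables, and
a distinguished tuple to be queried. Only deletions are allowed there.
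Since an inclusion dependency can now be repaired by inserting nulls, a
second argument is needed to transfer the result. In \cite{SC10}
hardness is shown for databases without nulls, with insertions allowed,
using two functional dependencies, a disjunctive universal constraint,
and again a distinguished tuple. That reduction is the closest to ours,
and we follow it in storing literals and clauses as tuples.

Here we prove both bounds directly from the definitions. For the upper
bound we keep the plan of \cite{BB06}, and obtain the domain bound by a
homomorphism argument of a standard kind: all new constants are sent to
$\nn$ at once. No chase or analysis of repair steps is involved. The
main simplification is in the lower bound, where we \emph{place the
query in the antecedent of a constraint}, so that the clauses are
enforced exactly when the query is true. This is in the spirit of the
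saturation technique of \cite{EG95}. It removes the links between
clauses and the distinguished tuple, and no repair inserts anything.
The only outside fact used in the proof is the $\Pi_2^p$-hardness of
$\forall\exists$-3SAT.

The proof occupies Sections~\ref{sec:dom} and~\ref{sec:cqa}. It uses
the closeness order of \cite{BB06} with one correction, stated in
Section~\ref{sec:prelim}. Section~\ref{sec:orig}, which the proof does
not depend on, shows that the theorem is false without that correction.

\section{Preliminaries}\label{sec:prelim}

We fix a finite set of database predicates, an infinite domain
$\mathcal U$ containing $\nn$, and built-in predicates that can be
evaluated in polynomial time, among them $\mathbf{false}$. An
\emph{instance} $D$ is a finite set of ground database atoms, and
$\adom(D)$ is the set of constants in it. An IC is a sentence
\begin{equation}\label{eq:ic}
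\forall \bar x\,\Big(\bigwedge_{i=1}^m P_i(\bar x_i)\ \rightarrow\
\exists \bar z\,\big(\bigvee_{j=1}^n Q_j(\bar y_j,\bar z_j)\vee\varphi\big)\Big),
\end{equation}
where $m\geq 1$, $\bar x$ lists the variables of the antecedent,
$\bar y_j\subseteq\bar x$, the $\bar z_j$ are pairwise disjoint lists
of existential variables, and $\varphi$ is a disjunction of built-in
atoms over $\bar x$. Constants other than $\nn$ may replace variables,
and existential variables may occupy any attributes of $Q_j$.

A \emph{NOT NULL-constraint} (NNC) forbids $\nn$ in one attribute. A
finite set $\IC$ of ICs and NNCs is \emph{non-conflicting} if no
attribute with an NNC holds an existential variable in one of the ICs.

An attribute is \emph{relevant} to an IC $\psi$ if, somewhere in
$\psi$, it holds a constant or a variable that occurs at least twice in
$\psi$. Let $V(\psi)$ consist of the variables of $\bar x$ that occur
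in relevant attributes. Thus a variable of $\bar x$ outside $V(\psi)$
occurs only once in $\psi$, and does so in the antecedent.

\begin{definition}\em \cite{BB06}
A \emph{match} of $\psi$ in an instance $E$ is an assignment to
$\bar x$ that sends every atom of the antecedent into $E$ and no
variable of $V(\psi)$ to $\nn$. The instance $E$ \emph{satisfies}
$\psi$ if every match makes the consequent true in $E$, with $\nn$ read
as an ordinary constant.\footnote{In \cite[Definition~4]{BB06} the
irrelevant attributes are first projected away. This is equivalent,
because they hold only variables that occur once.} It is
\emph{consistent} if it satisfies all the ICs and NNCs in $\IC$.
\boxtheorem
\end{definition}

For ground atoms we write $A\sqsubseteq B$ if $A$ results from $B$ by
replacing zero or more arguments by $\nn$. Given the instance $D$ to be
repaired, $\Delta_E=(D\sm E)\cup(E\sm D)$ is the set of changes made by
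$E$.

\begin{definition}\label{def:rep}\em
$F\leq_D E$ iff for every $A\in\Delta_F\sm\Delta_E$ there is
$B\in\Delta_E\sm\Delta_F$ with $A\sqsubseteq B$. We write $F<_D E$ if
$F\leq_D E$ and not $E\leq_D F$. A \emph{repair} of $D$ is a consistent
$E$ for which there is no consistent $F<_D E$. \boxtheorem
\end{definition}

\noindent Definition~6 of \cite{BB06} differs in one point: it also
demands such a $B$ when $A$ contains $\nn$ and lies in \emph{both}
$\Delta_F$ and $\Delta_E$, so that its relation is not even reflexive.
Dropping this demand is the correction mentioned above. We claim no
credit for it; to our knowledge it is how the same authors compare
changes in \cite{thesis,BB17}. Two properties are immediate.
\begin{description}
\item[(O1)] If $\Delta_F\subseteq\Delta_E$, then $F\leq_D E$. If the
inclusion is proper, then $F<_D E$.
\item[(O2)] If $F\leq_D E$, then every atom of $\Delta_F$ is
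$\sqsubseteq$ some atom of $\Delta_E$. Hence $F$ contains every
null-free atom of $D\cap E$, and
$\adom(F)\subseteq\adom(D)\cup\adom(E)\cup\{\nn\}$.
\end{description}

\begin{example}\label{ex:emp}
Take the cyclic IC $\Emp(x,y)\rightarrow\exists z\,\Emp(y,z)$, an NNC
on the first attribute, and $D=\{\Emp(a,b)\}$. The repairs are
$\emptyset$ and $\{\Emp(a,b),$ $\Emp(b,\nn)\}$. The inserted atom gives
no match, so it calls for no further insertion. \boxtheorem
\end{example}

As in \cite{BB06}, queries are safe first-order formulas, evaluated
under any fixed semantics that takes polynomial time in the data and is
classical when no nulls are present. For fixed $Q$ and $\IC$, the
problem is
\[
\CQA(Q,\IC)=\{(D,\bar t)\mid Q[\bar t]\mbox{ is true in every repair of }D\}.
\]

\section{The Active Domain of a Repair}\label{sec:dom}

Let $K$ consist of $\adom(D)$, the constants in $\IC$, and $\nn$. Let
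$h$ fix every element of $K$ and send all other constants to $\nn$. For
an instance $E$, put
\[
E^*=\{h(B)\mid B\in E\mbox{ and }h(B)\mbox{ violates no NNC}\}.
\]

\begin{example} (example \ref{ex:emp} cont.)
The instance $E=\{\Emp(a,b),$ $\Emp(b,c),$ $\Emp(c,c)\}$ is consistent.
Here $h(c)=\nn$, the image of the last atom is discarded, and $E^*$ is
the second repair above. \boxtheorem
\end{example}

\noindent The next statement is Proposition~1(a) of \cite{BB06}.

\begin{proposition}\label{prop:dom}\em
If $\IC$ is non-conflicting, then $\adom(E)\subseteq K$ for every
repair $E$ of $D$.
\end{proposition}

\begin{proof}
\emph{$E^*$ is consistent.} The NNCs hold by construction. Let $\theta$
be a match in $E^*$ of an IC $\psi$, and choose a preimage in $E$ for
each atom of the antecedent. A non-null value has no $h$-preimage but
itself, and the variables outside $V(\psi)$ occur only once. So the
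chosen atoms form a match in $E$ that agrees with $\theta$ on
$V(\psi)$, and in particular on the free variables of the consequent.
Hence either $\theta$ satisfies $\varphi$, or $E$ contains a witness
$B=Q_j(\theta\bar y_j,\bar c)$ for the consequent. In the second case
$h(B)=Q_j(\theta\bar y_j,h(\bar c))$ is also a witness. It differs from
$B$ only in existential attributes, which carry no NNC, so
$h(B)\in E^*$.

\emph{$E^*\leq_D E$.} We have $D\cap E\subseteq E^*$, so any
$A\in\Delta_{E^*}\sm\Delta_E$ lies in $E^*\sm E$. Then $A=h(B)$ for
some $B\in E$ with a constant outside $K$. This $B$ is in neither $D$
nor $E^*$. So $B\in\Delta_E\sm\Delta_{E^*}$, and $A\sqsubseteq B$.

Since $E$ is a repair, it follows that $E\leq_D E^*$. Now (O2) gives
$\adom(E)\subseteq K$. \boxtheorem
\end{proof}

\section{Complexity of Consistent Query Answering}\label{sec:cqa}

For the lower bound we use a ternary predicate $T$, which stores
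literals, and a predicate $C$ of arity nine, which stores clauses. With
distinct constants $0,1,\mathsf a,\mathsf e$ and triples of variables
$\bar u_1,\bar u_2,\bar u_3$, the query and the ICs are
\begin{align*}
Q_0:&\quad \exists x\exists v\;T(x,v,\mathsf e),\\
\psi_1:&\quad T(x,0,k)\wedge T(x,1,k)\rightarrow\mathbf{false},\\
\psi_2:&\quad T(x,v,\mathsf e)\wedge C(\bar u_1,\bar u_2,\bar u_3)
\rightarrow T(\bar u_1)\vee T(\bar u_2)\vee T(\bar u_3).
\end{align*}
In a null-free instance, $\psi_1$ excludes opposite literals, and
$\psi_2$ says that if $Q_0$ is true, then every stored clause contains
a stored literal.

\begin{theorem}\label{thm:main}\em
Let repairs be as in Definition~\ref{def:rep}.
(a) For every safe first-order query $Q$ and non-conflicting set $\IC$
of ICs of the form (\ref{eq:ic}) and NNCs, $\CQA(Q,\IC)$ is in
$\Pi_2^p$, and so is decidable.
(b) $\CQA(Q_0,\{\psi_1,\psi_2\})$ is $\Pi_2^p$-complete.
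\end{theorem}

\begin{proof}
(a) By Proposition~\ref{prop:dom}, every repair is an instance over
$K$. By (O2), if $E$ is over $K$, so is every $F<_D E$. Therefore
$(D,\bar t)\in\CQA(Q,\IC)$ iff
\begin{quote}
for every $E$ over $K$ there is an $F$ over $K$ such that: $E$ is
inconsistent, or $Q[\bar t]$ is true in $E$, or $F$ is consistent and
$F<_D E$.
\end{quote}
There are polynomially many atoms over $K$, and the condition after the
colon can be tested in polynomial time.

\smallskip
(b) It is $\Pi_2^p$-hard to decide the truth of
$\Phi=\forall X\exists Y\gamma$, where $\gamma$ is a conjunction of
clauses with three literals each \cite{stock,wrathall}. We may assume
$Y\neq\emptyset$. Write a literal as a triple $(p,v,k)$, where $p$ is
its variable, $v$ is the value of $p$ that makes it true, and $k$ is
$\mathsf a$ for $p\in X$ and $\mathsf e$ for $p\in Y$. Let
\[
D=\{T(\ell)\mid \ell\mbox{ a literal over }X\cup Y\}\cup
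\{C(\ell_1,\ell_2,\ell_3)\mid \ell_1\vee\ell_2\vee\ell_3\mbox{ a clause of }\gamma\}.
\]

\emph{The repairs are the maximal consistent subsets of $D$.} If $E$ is
consistent, so is $E\cap D$, because every $T$-atom that a clause of
$D$ can ask for is in $D$. By (O1), every repair is therefore a subset
of $D$, and a maximal consistent one. Conversely, let $E$ be such a
subset, and let $F\leq_D E$ be consistent. By (O2),
$E\subseteq F\cap D$, and by maximality $E=F\cap D$. So
$\Delta_E\subseteq\Delta_F$, and $E\leq_D F$.

In particular, repairs are null-free, and $Q_0$ has its classical
meaning in them. For a truth assignment $\sigma$ to some of the
variables, let $D_\sigma\subseteq D$ consist of all the $C$-atoms and
the $T$-atoms of the literals that $\sigma$ makes true.

\emph{Suppose $\Phi$ is true}, and let $E\subseteq D$ be consistent
with $Q_0$ false in it. The literals stored in $E$ are over $X$, and no
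two are opposite. So some assignment $\tau$ to $X\cup Y$ satisfies both
them and $\gamma$. Then $D_\tau$ is consistent, and it properly
contains $E$ because $Y\neq\emptyset$. Thus $E$ is not a repair.

\emph{Suppose $Q_0$ is true in every repair}, and let $\sigma$ be an
assignment to $X$. The instance $D_\sigma$ is consistent, since it has
no opposite literals and $Q_0$ is false in it. Extend it to a maximal
consistent $E\subseteq D$. Then $Q_0$ is true in $E$, so by $\psi_2$
the literals stored in $E$ meet every clause. They include those of
$\sigma$, and by $\psi_1$ no two are opposite. So $\sigma$ extends to
an assignment satisfying $\gamma$, and $\Phi$ is true. \boxtheorem
\end{proof}

\noindent As in \cite{BB06}, hardness holds for a Boolean query and
without NNCs. The same construction gives Theorem~1 of that paper.

\begin{corollary}\em
Deciding whether $E$ is a repair of $D$ is in $\mathit{coNP}$ for every
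fixed $\IC$, conflicting or not, and is $\mathit{coNP}$-complete for
$\{\psi_1,\psi_2\}$.
\end{corollary}

\begin{proof}
By (O2), any $F<_D E$ has polynomial size. For hardness take
$X=\emptyset$ above. The $C$-atoms then form a maximal consistent
subset of $D$ iff $\gamma$ is unsatisfiable. \boxtheorem
\end{proof}

\section{Repairs under the Uncorrected Order}\label{sec:orig}

We now justify the correction. Taken literally,
\cite[Definition~6]{BB06} sets $F\leq^\circ_D E$ iff (i) every
null-free atom of $\Delta_F$ is in $\Delta_E$, and (ii) for every
$A\in\Delta_F$ containing $\nn$ there is $B\in\Delta_E\sm\Delta_F$ with
$A\sqsubseteq B$. We call the resulting repairs
\emph{$\circ$-repairs}. Under this order, one unavoidable null protects
any number of unrelated changes.

\begin{example}\label{ex:junk}
Take $P(x)\rightarrow\exists y\,R(x,y)$ and $D=\{P(a)\}$. For any
constant $c$, the instance $E=\{P(a),R(a,\nn),S(c)\}$ is a
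$\circ$-repair. Indeed, a consistent $F\leq^\circ_D E$ contains $P(a)$
by (i), and so contains some $R(a,b)$. By (i), $b=\nn$. Then (ii)
fails, because the only $R$-atom of $\Delta_E$ is also in $\Delta_F$.
\boxtheorem
\end{example}

\begin{proposition}\label{prop:undec}\em
Let queries treat $\nn$ as an ordinary constant. There are two ICs of
the form (\ref{eq:ic}) and a safe Boolean query for which CQA over
$\circ$-repairs is undecidable.
\end{proposition}

\begin{proof}
It is undecidable whether a finite partial multiplication table, given
as triples $\bar t_1,\dots,\bar t_n$ with $n\geq1$, is contained in the
table of a finite semigroup (Evans and Gurevich; see \cite{KPT06}). Fix
a constant $f$ and the ICs
\[
P(x)\wedge S(x,y,\bar u)\rightarrow P(y),\qquad
P(f)\rightarrow\exists z\,R(f,z).
\]
Let $Q$ be the negation of: ``$P(f)$ holds, the ternary relation $M$ is
the table of a semigroup on the elements occurring in $M$, and
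$S(x,y,\bar u)$ always implies $M(\bar u)$''. All its quantifiers can
be guarded by database atoms, so it is safe. Choose distinct non-null
constants $c_0,\dots,c_n$ with $c_n=f$. Let $D$ consist of $A_0=P(c_0)$
and $A_i=S(c_{i-1},c_i,\bar t_i)$ for $1\leq i\leq n$.

Suppose the semigroup exists. Add to $D$ its table as null-free
$M$-atoms, all the $P(c_i)$, and $R(f,\nn)$. The result $E$ is
consistent and falsifies $Q$. A consistent $F\leq^\circ_D E$ would
contain $D$, hence $P(f)$, hence some $R(f,b)$, which is impossible as
in Example~\ref{ex:junk}. So $E$ is a $\circ$-repair.

Conversely, let $E$ be a $\circ$-repair that falsifies $Q$. If
$D\subseteq E$, then $M$ is the required table. Otherwise, take the
least $k$ with $A_k\notin E$. Then
$F=(E\cap D)\cup\{P(c_i)\mid i<k\}$ is a consistent subset of $E$. The
set $\Delta_F$ is null-free and contained in $\Delta_E$, and
$P(f)\in\Delta_E\sm\Delta_F$. So $F\leq^\circ_D E$ but not conversely,
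a contradiction. \boxtheorem
\end{proof}

One might try to derive the upper bound for RIC-acyclic ICs from the
logic programs of \cite[Definition~9]{BB06}, whose stable models are
said in Theorem~4 there to yield exactly the repairs. That statement
fails under both orders.

\begin{example}
The ICs $P(x)\rightarrow\exists y\,R(x,y)$, $R(x,y)\rightarrow S(x)$
and $S(x)\rightarrow R(x,x)$ are RIC-acyclic. Every consistent instance
containing $D=\{P(a)\}$ contains $E=\{P(a),R(a,a),S(a)\}$, so $E$ is a
repair under both orders. A stable model yielding $E$ would contain the
program's atom $\mathit{aux}(a)$, on account of $R(a,a)$. The rule that
repairs the first IC at $a$ is then absent from the reduct. Removing
all annotated $R$- and $S$-atoms leaves a smaller model of the reduct,
contradicting stability. \boxtheorem
\end{example}

\section{Conclusions}

For non-conflicting ICs and safe first-order queries, and with the
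order of Definition~\ref{def:rep}, the decidability and
$\Pi_2^p$-completeness of CQA with null values follow from two
observations. Sending new constants to $\nn$, and discarding the atoms
that then violate an NNC, preserves consistency and brings an instance
closer to the original. Guarding the clauses of a formula by the query
makes the maximality of a repair express the second quantifier. By
Proposition~\ref{prop:undec}, the correction to the order cannot be
omitted.

\end{document}
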